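# ASYMPTOTICALLY SHARP BOUNDS ON SUBSPACE REDUCTION FOR THE REGULARIZED GENERALIZED FOLEY-SAMMON TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized generalized Foley-Sammon transform (RGFST) extracts $l$ features from $n$ samples in $c$ classes by maximizing a trace ratio. For linearly independent samples and $l\le c-1$, Zhang, Liao and Ng reduced it to one $n$-dimensional subspace that serves every regularization parameter $\mu$. We determine how far this dimension can be lowered. Fix $c$ and $l$ with $2\le l\le c-1$ and an interval $0<a<b$, and scale the within-class scatter matrix to have norm at most one. We prove that, in the worst case, the smallest subspace that preserves the optimal value to relative accuracy $\varepsilon$ for all $\mu\in[a,b]$ has dimension
$$\Big(\frac{c-2}{4\pi^2}+o(1)\Big)\ln^2\frac1\varepsilon,\qquad \varepsilon\to0 .$$
The lower bound comes from explicit data sets on which at most $O(\sqrt n\ln n)$ of the $n$ dimensions can be removed, even if an error $\exp(-(2\pi+o(1))\sqrt{n/(c-2)})$ is tolerated. The upper bound is constructive and independent of the numbers of samples and features. In contrast, $O(\ln(1/\varepsilon))$ dimensions suffice for $l=1$ and for the ratio trace criterion.

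**Key words.** Linear discriminant analysis, trace ratio, regularization, reduced model, rational Krylov subspace, lower bound

**AMS subject classifications.** 65F15, 62H30, 41A20, 15A18

## 1. Introduction.

**1.1. Background of the reduced model.** Let the columns of $A\in\mathbb R^{N\times n}$, $N>n$, be samples from $c$ classes. Let $S_b$ and $S_w$ be the between-class and within-class scatter matrices, normalized by $1/n$. The RGFST [4, 13, 14] is the problem
$$F_\mu^*=\max_{G^TG=I_l}F_\mu(G),\qquad F_\mu(G)=\frac{\operatorname{tr}(G^TS_bG)}{\operatorname{tr}(G^TS_wG)+\mu l}.\tag{1.1}$$
Its usual competitor is the ratio trace model
$$\max_{G^TG=I_l}\operatorname{tr}\big((G^T(S_w+\mu I)G)^{-1}G^TS_bG\big).\tag{1.2}$$
Since $\mu>0$ is normally chosen by cross-validation, these problems are solved for many values of $\mu$.

Following the treatment of (1.2) in [8], Zhang, Liao and Ng [14, Theorem 4.2] proved that if $\operatorname{rank}(A)=n$ and $l\le c-1$, then for every $\mu>0$ the solutions of (1.1) lie in $\operatorname{span}(A)$. One projection therefore lowers the working dimension to $n$ for all $\mu$ at once. We ask how much smaller such a common subspace can be.

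Fix $c$, $l\le c-1$ and $0<a<b$. We call $A$ *admissible* if $\operatorname{rank}(A)=n$ and $\|S_w\|_2\le1$. The second condition only fixes the unit in which $\mu$ is measured. For a subspace $\mathcal Q\subseteq\mathbb R^N$ of dimension at least $l$, let $F_\mu(\mathcal Q)$ be the maximum in (1.1) under the constraint $\operatorname{span}(G)\subseteq\mathcal Q$, and put
$$\operatorname{loss}(\mathcal Q)=\max_{a\le\mu\le b}\Big(1-\frac{F_\mu(\mathcal Q)}{F^*_\mu}\Big).$$
Let $d(\varepsilon)$ be the least $d$ such that every admissible $A$, of any size, has a subspace with dimension at most $d$ and loss at most $\varepsilon$. The subspace may depend on the data and the labels in any way.

Solvers for a single trace ratio problem are studied in [7, 13, 14]. Closer to our question, Ferrandi, Hochstenbach and Oliveira [3] project such a problem onto a search subspace and bound the error in terms of the angle between that subspace and the solution. Common subspaces for parameter-dependent eigenvalue problems are constructed, with convergence results, in [6, 10]. For resolvents and Markov functions, sharp geometric rates on intervals away from the singularities are known [1, 2]. We know of no earlier result that determines the order of $d(\varepsilon)$ for $l\ge2$.

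**1.2. Main contributions.** Assume $2\le l\le c-1$. Our first main result, Theorem 3.4, shows that the reduced model of [14] can be nearly incompressible. For every large $K$ we construct admissible data with $n=(c-2)(K+2)+2$ samples such that
$$\operatorname{loss}(\mathcal Q)\le K^{-6}e^{-2\pi\sqrt K}\quad\Longrightarrow\quad \dim\mathcal Q\ge n-O(\sqrt n\ln n).$$

Our second main result, Theorem 4.4, is a reduction for all admissible data that matches this example to leading order. Together they give
$$\lim_{\varepsilon\to0}\frac{d(\varepsilon)}{\ln^2(1/\varepsilon)}=\frac{c-2}{4\pi^2}.\tag{1.3}$$
The limit depends neither on $l$ nor on the interval, however short it is. It involves $c-2$, although $S_b$ has rank $c-1$. It also separates the two criteria, since a standard argument (Proposition 2.4) reduces (1.2) to dimension $O(\ln(1/\varepsilon))$.

The reason for the separation is as follows. A solution of (1.2) involves $(S_w+zI)^{-1}$ only at $z=\mu$. A solution of (1.1) involves $l$ shifts $z$ whose *average* is $\mu$. The largest shift is at least $a$, which accounts for the drop from $c-1$ to $c-2$. The others can sweep through all scales down to $\varepsilon$ while $\mu$ hardly moves.

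Several of our tools come from rational approximation. The rate $e^{-2\pi\sqrt{\alpha K}}$ is that of best approximation of $x^\alpha$ on $[0,1]$ by rational functions of degree $K$ [11], and our node distribution is the tapered one discussed in [12]. The upper estimate in Lemma 3.1 is known [2, Theorem 2.1]. The zero count in Theorem 3.4 follows the classical idea of de la Vallée Poussin. Lemma 4.1 adapts sampling with a Gaussian multiplier [9].

**1.3. Paper organization.** Section 2 translates the problem into one about resolvents. Section 3 constructs the example and proves the lower bound. Section 4 gives the matching reduction, and Section 5 concludes.

## 2. Preliminaries.

Put $r=c-1$ and $q=c-2$. The letter $C$ denotes positive constants that depend only on $a,b,c,l$ and, in Section 4, on a parameter $\gamma$. Eigenvalues $\lambda_i$ are in decreasing order. We write $\|\cdot\|$ for the 2-norm, $S+z$ for $S+zI$, and $\|v\|_{S+z}=\|(S+z)^{1/2}v\|$.

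Given a positive semi-definite $S\in\mathbb R^{N\times N}$, a matrix $H$ with $N$ rows, and a subspace $\mathcal Q$ with orthonormal basis $Q$, define
$$R(z)=(S+z)^{-1},\qquad M(z)=H^TR(z)H,\qquad M_{\mathcal Q}(z)=H^TQ(Q^TSQ+z)^{-1}Q^TH.\tag{2.1}$$

**LEMMA 2.1.** *Let $z>0$ and $\sigma>0$.*

*(i) For every real vector $y$, $\;y^T(M(z)-M_{\mathcal Q}(z))y=\min_{v\in\mathcal Q}\|R(z)Hy-v\|^2_{S+z}$.*

*(ii) The number of eigenvalues of $Q^T(\sigma HH^T-S)Q$ that exceed $z$ is the number of eigenvalues of $M_{\mathcal Q}(z)$ that exceed $1/\sigma$. The same holds with "equal" in place of "exceed".*

*Proof.* The minimizer in (i) is $Q(Q^TSQ+z)^{-1}Q^THy$, and substitution gives the formula. For (ii), let $Y=(Q^TSQ+z)^{-1/2}Q^TH$. Then $Q^T(\sigma HH^T-S)Q-z$ is congruent to $\sigma YY^T-I$, and $YY^T$ has the same nonzero eigenvalues as $Y^TY=M_{\mathcal Q}(z)$. $\square$

For $s>0$ let $\theta_i(s,\mathcal Q)=\lambda_i(Q^T(sS_b-S_w)Q)$ and $\theta_i(s)=\theta_i(s,\mathbb R^N)$. By interlacing, $\theta_i(s,\mathcal Q)\le\theta_i(s)$. The next fact is [14, Theorem 3.5] in our notation; see also [4].

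**LEMMA 2.2.** *The numbers $F_\mu(\mathcal Q)-1/s$ and $\sum_{i=1}^l\theta_i(s,\mathcal Q)-l\mu$ have the same sign.*

*Proof.* By Ky Fan's principle, the second number is the maximum of $s\operatorname{tr}(G^TS_bG)-\operatorname{tr}(G^TS_wG)-l\mu$ over the feasible $G$. $\square$

**LEMMA 2.3.** *If $\operatorname{rank}(A)=n$, then $S_b$, $S_w$ and $S_b+S_w$ have ranks $c-1$, $n-c$ and $n-1$. Conversely, any two positive semi-definite matrices of order $N>n$ with these ranks are the scatter matrices of some $A\in\mathbb R^{N\times n}$ of rank $n$ with $c$ classes.*

*Proof.* Fix the class sizes. Let $[u_0,U_b,U_w]\in\mathbb R^{n\times n}$ be orthogonal, where $u_0$ is constant and $[u_0,U_b]$ spans the class indicator vectors. Then $S_b=\frac1nAU_bU_b^TA^T$ and $S_w=\frac1nAU_wU_w^TA^T$, which gives the ranks.

For the converse, take full-rank factorizations $S_b=H_bH_b^T$ and $S_w=H_wH_w^T$, and a vector $v$ outside the range of $S_b+S_w$. Set $A=\sqrt n\,(vu_0^T+H_bU_b^T+H_wU_w^T)$. $\square$

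In particular, the null space of $S_w$ has dimension greater than $l$, so
$$\theta_l(s)\ge0.\tag{2.2}$$

For comparison, we record the easy cases.

**PROPOSITION 2.4.** *For every admissible $A$ and $k\ge1$, there is a subspace of dimension at most $rk$ that preserves the optimal value of (1.2) to relative accuracy $(1-a/b)^{2k}$ for all $\mu\in[a,b]$. The same holds for (1.1) when $l=1$.*

*Proof.* Take $S=S_w$ and $S_b=HH^T$ with $H\in\mathbb R^{N\times r}$. Let $\mathcal Q$ be spanned by the columns of $R(b)^jH$, $1\le j\le k$. We have
$$R(\mu)=\sum_{j=1}^k(b-\mu)^{j-1}R(b)^j+(b-\mu)^kR(b)^kR(\mu),$$
so Lemma 2.1(i) gives $M_{\mathcal Q}(\mu)\succeq(1-(1-a/b)^{2k})M(\mu)$. The optimal value of (1.2) on $\mathcal Q$ is $\sum_{i\le l}\lambda_i(M_{\mathcal Q}(\mu))$. For $l=1$ the two models coincide. $\square$

From now on $2\le l\le c-1$, so that $q\ge1$.

## 3. A nearly incompressible data set.

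The example has $q$ main blocks. Each carries a different rational approximation of one logarithmic function, and the blocks take turns at being the largest. A good reduced model must reproduce every one of these turns, and a degree count then bounds its size from below. Throughout this section $K$ is sufficiently large.

**3.1. A scalar model.** Let
$$t(z)=\sqrt{\frac z{1+z}},\qquad f(z)=\int_0^1\frac{dw}{w+z}=-2\ln t(z).$$
The function $t$ maps the complement of $[-1,0]$ in the Riemann sphere onto the right half-plane, and $t(\infty)=1$.

For a finite set $Z\subset(0,\infty)$, let $\mathcal V_Z\subset L^2(0,1)$ be spanned by the functions $(w+\zeta)^{-1}$, $\zeta\in Z$. In an orthonormal basis of $\mathcal V_Z$, let $W_Z$ represent the compression of multiplication by $w$, and let $h_Z$ represent the projection of the constant function $1$. Then $W_Z$ has order $|Z|$, $0\prec W_Z\prec I$, and $\|h_Z\|\le1$. Put
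$$f_Z(z)=h_Z^T(W_Z+z)^{-1}h_Z,\qquad B_Z(z)=\prod_{\zeta\in Z}\frac{t(z)-t(\zeta)}{t(z)+t(\zeta)}.$$
As in Lemma 2.1(i), for $z>0$,
$$f(z)-f_Z(z)=\min_{v\in\mathcal V_Z}\int_0^1(w+z)\Big(\frac1{w+z}-v(w)\Big)^2dw.\tag{3.1}$$
Thus $0\le f_Z\le f$, with $f_Z=f$ on $Z$.

**LEMMA 3.1.** *If $z>0$ and $t(z)\le1/2$, then*
$$B_Z(z)^2/f(z)\le f(z)-f_Z(z)\le4B_Z(z)^2f(z).$$

*Proof.* We may assume $z\notin Z$. The function $\hat B=B_Z\cdot(1-t)/(1+t)$ is analytic off $[-1,0]$, is bounded by $1$, and vanishes at infinity. Collapsing Cauchy's formula onto the cut gives
$$\hat B(z)=\int_0^1\frac{\beta(w)}{w+z}\,dw,\qquad|\beta|\le1/\pi.$$
Since $\hat B$ vanishes on $Z$, the function $\beta$ is orthogonal to $\mathcal V_Z$. Hence $\hat B(z)=\int_0^1\beta(w)\big((w+z)^{-1}-v(w)\big)dw$ for every $v\in\mathcal V_Z$. By the Cauchy-Schwarz inequality and (3.1),
$$\hat B(z)^2\le\pi^{-2}f(z)\,(f(z)-f_Z(z)).$$
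Since $|\hat B(z)|\ge|B_Z(z)|/3$ and $\pi>3$, the lower estimate follows.

The function $\chi=(B_Z+1/B_Z)/2$ is even in $t$, and so is rational in $z$. It is finite at infinity, its only poles are simple poles on $Z$, and $|\chi|\le1$ on $[-1,0]$. Therefore
$$v(w)=\frac{1-\chi(-w)/\chi(z)}{w+z}$$
belongs to $\mathcal V_Z$. Inserting it in (3.1) and using $|\chi(z)|\ge1/(2|B_Z(z)|)$ gives the upper estimate. $\square$

**LEMMA 3.2.** *Let $0\le\alpha<1$ and $\tau>0$. Suppose that $Z=\{\zeta_0,\dots,\zeta_{K-1}\}$ with $t(\zeta_j)=\tau e^{\pi\sqrt{j+\alpha}}$, and that $t(z)=\tau e^{\pi\sqrt u}$ with $0\le u\le K$.*

*(i) If $|u-j-\alpha|\ge1/(2q)$ for all $j$, then $|B_Z(z)|\ge C^{-1}K^{-1}\tau/t(z)$.*

*(ii) If $\alpha=0$ and $\sqrt u\le\sqrt K-(\ln K)/(2\pi)$, then $|B_Z(z)|\le CK\tau/t(z)$.*

*Proof.* Let
$$g(x)=\ln\coth(\pi|x|/2)=2\sum_{k\ge1\text{ odd}}e^{-k\pi|x|}/k.$$
Then $\int_{\mathbb R}g=\pi/2$ and $g(x)\le\ln(1+1/|x|)$, and $g(x)\le Ce^{-\pi|x|}$ for $|x|\ge1$. With $g_u(v)=g(\sqrt v-\sqrt u)$ we have
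$$-\ln|B_Z(z)|=\sum_{j=0}^{K-1}g_u(j+\alpha).\tag{3.2}$$
The function $g_u$ increases on $[0,u)$ and decreases on $(u,\infty)$. Moreover,
$$\pi\sqrt u\le\int_0^\infty g_u(v)\,dv=\int_{-\sqrt u}^\infty2(\sqrt u+x)g(x)\,dx\le\pi\sqrt u+C,\tag{3.3}$$
$$g_u(v)\le\ln\big(1+2\sqrt K/|v-u|\big),\qquad0\le v\le K.\tag{3.4}$$
The first inequality in (3.3) holds because the integral over all real $x$ equals $\pi\sqrt u$ and the omitted part is negative.

For (i), set aside the nearest point $j+\alpha$ on each side of $u$. By (3.4), these points contribute at most $\ln K+C$ to (3.2). Every other term is at most the integral of $g_u$ over the adjacent unit interval in the direction of $u$. By (3.3), the sum is at most $\pi\sqrt u+\ln K+C$.

For (ii), consider the intervals $[j,j+1]\subseteq[0,K]$. On each one that does not contain $u$, the integral of $g_u$ is at most its value at the endpoint nearer to $u$. These values are distinct terms of (3.2). By (3.4), the intervals containing $u$ contribute at most $\ln K+C$ to the integral. Finally,
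$$\int_K^\infty g_u(v)\,dv\le C\int_{(\ln K)/(2\pi)}^\infty(\sqrt K+x)e^{-\pi x}dx\le C.$$
So the sum is at least $\pi\sqrt u-\ln K-C$. Both claims now follow from $e^{-\pi\sqrt u}=\tau/t(z)$. $\square$

**3.2. The scatter matrices.** Put $\tau=(2K)^{-1/2}e^{-\pi\sqrt K}$. For $0\le u\le K$, define $z(u)>0$ by $t(z(u))=\tau e^{\pi\sqrt u}$. On the interval $[z(0),z(K)]$ we have
$$\tau^2\le t(z)^2\le z\le2t(z)^2\le1/K,\qquad f(z)\le C\sqrt K.\tag{3.5}$$
For $0\le i<qK$, call $z(i/q)$ a *peak* and $z((i+\frac12)/q)$ a *valley*. Distribute the peaks cyclically among the sets
$$Z_p=\{z(j+p/q):0\le j<K\},\qquad p=0,\dots,q-1.$$

With $s_0=l(a+b)/2$, define matrices and vectors of order $K+2$ by
$$W_p=\operatorname{diag}(1,W_{Z_p},0),\qquad h_p=s_0^{-1/2}\big(1,\;K^{-1/2}h_{Z_p}^T,\;K^{-2}\tau\big)^T.$$
Let $n=q(K+2)+2$ and $N>n$, and set
$$S_w=\operatorname{diag}(0,W_0,\dots,W_{q-1},0),\qquad S_b=\operatorname{diag}(1,h_0h_0^T,\dots,h_{q-1}h_{q-1}^T,0).\tag{3.6}$$
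Here the first block has order $1$ and the last has order $N-n+1$.

The ranks of $S_b$ and $S_w$ are $c-1$ and $q(K+1)=n-c$. Their sum has rank $n-1$, because the last entry of each $h_p$ is nonzero. Also $\|S_w\|=1$ and $\|S_b\|\le C$. By Lemma 2.3, the matrices (3.6) belong to an admissible data matrix.

The $p$-th block has the resolvent function
$$\phi_p(z)=h_p^T(W_p+z)^{-1}h_p=\frac1{s_0}\Big(\frac1{1+z}+\frac{f_{Z_p}(z)}K+\frac{\tau^2}{K^4z}\Big).$$
Let $\Phi=\max_p\phi_p$. By (3.5), $s_0\Phi\to1$ uniformly on $[z(0),z(K)]$ as $K\to\infty$. The next lemma shows that $\Phi$ oscillates about a rational function whose degree is only slightly larger than $K$.

**LEMMA 3.3.** *There is a rational function $\phi$ of degree at most $K+C\sqrt K\ln K$ such that $z\phi(z)$ is finite, positive and increasing on $(0,\infty)$, and*
$$\Phi(z)\ge\Big(1+\frac{\tau^2}{2K^4z}\Big)\phi(z)\ \text{ at every peak},\qquad\Phi(z)<\phi(z)\ \text{ at every valley}.$$

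*Proof.* Let $K'=\lceil(\sqrt K+\frac4\pi\ln K)^2\rceil$ and $\tau'=e^{-\pi\sqrt{K'}}$. Then $K'\le2K$ and $\tau'\le K^{-3}\tau$. Let $Z'$ consist of the $K'$ points at which $t$ equals $\tau'e^{\pi\sqrt j}$, $0\le j<K'$, and put
$$\phi(z)=\frac1{s_0}\Big(\frac1{1+z}+\frac{f_{Z'}(z)}K\Big).$$
This function has degree at most $K'+1$, negative poles and positive residues, which gives the first assertions.

On $[z(0),z(K)]$ we have $\tau'\le t(z)\le(K')^{-1/2}$, so Lemma 3.2(ii) applies with $K'$ and $\tau'$. Together with Lemma 3.1 and (3.5), it gives
$$0\le f(z)-f_{Z'}(z)\le CK^{-7/2}\tau^2/z.$$
At a peak, $\max_pf_{Z_p}=f$, and therefore $s_0(\Phi-\phi)\ge\tau^2/(K^4z)$. Since $s_0\phi\le2$ there, the first inequality follows.

At a valley, Lemmas 3.1 and 3.2(i) give $f-f_{Z_p}\ge C^{-1}K^{-5/2}\tau^2/z$ for every $p$. Hence
$$s_0(\Phi-\phi)\le\big(-C^{-1}K^{-7/2}+CK^{-9/2}+K^{-4}\big)\tau^2/z<0.\qquad\square$$

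**3.3. The lower bound.**

**THEOREM 3.4.** *Let $2\le l\le c-1$ and $0<a<b$. For all sufficiently large $K$, the admissible data set (3.6), with $n=(c-2)(K+2)+2$ samples, has the following property. Every subspace $\mathcal Q$ with $\operatorname{loss}(\mathcal Q)\le K^{-6}e^{-2\pi\sqrt K}$ satisfies*
$$\dim\mathcal Q\ge n-C\sqrt n\ln n.$$

*Proof.* Put $\varepsilon=K^{-6}e^{-2\pi\sqrt K}=2K^{-5}\tau^2$. Let $\mathbf e_1$ be the first coordinate vector, and let $\mathcal P$ be the orthogonal projection of $\mathcal Q$ onto $\mathbf e_1^\perp$. The space $\mathcal Q^+=\operatorname{span}(\mathbf e_1)\oplus\mathcal P$ contains $\mathcal Q$, so its loss is at most $\varepsilon$.

Use (2.1) with $S=S_w$ and with the matrix $H\in\mathbb R^{N\times q}$ whose columns are the $h_p$, padded with zeros. Then $S_b=\mathbf e_1\mathbf e_1^T+HH^T$ and
$$M_{\mathcal P}\preceq M=M_{\mathbf e_1^\perp}=\operatorname{diag}(\phi_0,\dots,\phi_{q-1}).$$
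By Lemma 3.3,
$$\lambda_1(M_{\mathcal P}(z))<\phi(z)\quad\text{at every valley}.\tag{3.7}$$
We show that the opposite inequality holds near every peak.

Let $z$ be a peak and $s=1/\Phi(z)$. By Lemma 2.1(ii), the largest eigenvalue of $sS_b-S_w$ on $\mathbf e_1^\perp$ is $z$. The eigenvalue belonging to $\mathbf e_1$ is $s>z$. Thus $\theta_1(s)=s$ and $\theta_2(s)=z$. By (2.2) and (3.5), the number
$$\mu=\frac1l\sum_{i=1}^l\theta_i(s)$$
tends to $s_0/l=(a+b)/2$, uniformly over the peaks. So $\mu\in[a,b]$, and $F_\mu^*=1/s$ by Lemma 2.2.

It follows that $F_\mu(\mathcal Q^+)\ge1/s'$, where $s'=s/(1-\varepsilon)$. Weyl's inequality and Lemma 2.2 give
$$\sum_{i=1}^l\theta_i(s,\mathcal Q^+)\ge\sum_{i=1}^l\theta_i(s',\mathcal Q^+)-C\varepsilon\ge\sum_{i=1}^l\theta_i(s)-C\varepsilon.$$
Since $\theta_i(s,\mathcal Q^+)\le\theta_i(s)$ for each $i$, the number $z'=\theta_2(s,\mathcal Q^+)$ lies in $[z-C\varepsilon,z]$. By (3.5), $\varepsilon/z\le2K^{-5}$, whereas the ratio of a peak to the preceding valley is at least $1+\pi/(2q\sqrt K)$. Hence $z'$ is positive and lies to the right of the preceding valley, if there is one.

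The number $z'$ is the largest eigenvalue of the compression of $sHH^T-S_w$ to $\mathcal P$. By Lemma 2.1(ii), $\lambda_1(M_{\mathcal P}(z'))=1/s=\Phi(z)$. Lemma 3.3 now yields
$$\phi(z')\le\frac z{z'}\,\phi(z)\le\Big(1+\frac{C\tau^2}{K^5z}\Big)\phi(z)<\Phi(z)=\lambda_1(M_{\mathcal P}(z')).\tag{3.8}$$

By (3.7) and (3.8), the continuous function $\lambda_1(M_{\mathcal P})-\phi$ alternates in sign at $2qK$ points. It therefore has at least $2qK-1$ distinct positive zeros.

Let $P$ be an orthonormal basis of $\mathcal P$, and write $\phi=p_1/p_2$ with coprime polynomials $p_1,p_2$. Each of the zeros just found is a zero of the polynomial
$$\det\begin{bmatrix}P^TS_wP+z&P^TH\\p_2(z)H^TP&p_1(z)I_q\end{bmatrix}=\det(P^TS_wP+z)\;p_2(z)^q\;\det\big(\phi(z)I_q-M_{\mathcal P}(z)\big).$$
By (3.7), this polynomial does not vanish at the valleys. Adding the degrees of the rows shows that its degree is at most $\dim\mathcal P+q\deg\phi$. Consequently,
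$$\dim\mathcal Q\ge\dim\mathcal P\ge2qK-1-q\deg\phi\ge qK-C\sqrt K\ln K.$$
Since $n=qK+2q+2$, the theorem follows. $\square$

## 4. A matching reduced model.

Fix $0<\gamma<2\pi$. We sample the resolvent at about $\gamma^{-2}\ln^2(1/\varepsilon)$ shifts. At all but $O(\ln(1/\varepsilon))$ of them, one of the $c-1$ available directions can be discarded.

**4.1. A local sampling formula.** Let $x_j=\gamma\sqrt j$ for $j\ge1$.

**LEMMA 4.1.** *There is $D=D(\gamma)>0$ with the following property. For every $x\ge D$ there are real numbers $\nu_j$ such that*
$$\Big\|v(x)-\sum_{|x_j-x|\le D}\nu_jv(x_j)\Big\|\le Ce^{-x/2}\max_{\Omega_x}\|v\|$$
*for every norm on $\mathbb C^N$ and every $\mathbb C^N$-valued function $v$ analytic near the rectangle*
$$\Omega_x=\{\xi:|\operatorname{Re}\xi-x|\le D,\ |\operatorname{Im}\xi|\le\gamma/2\}.$$

*Proof.* Define positive numbers $\beta$, $D_0$ and $D$ by
$$\beta\gamma^2/4=\pi/\gamma-1/2,\qquad\beta(D_0^2-\gamma^2/4)=1/2,\qquad D=D_0+\gamma.$$
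We may assume that $x$ is not one of the $x_j$. Choose $x_-\in[x-D,x-D_0]$ and $x_+\in[x+D_0,x+D]$, each of the form $\gamma\sqrt{k+1/2}$ with an integer $k\ge0$. Let $\omega(\xi)=\sin(\pi\xi^2/\gamma^2)$. Its zeros in the right half-plane are the points $x_j$, and they are simple. By the residue theorem, the integral
$$\frac{\omega(x)}{2\pi i}\oint\frac{v(\xi)\,e^{-\beta x(\xi-x)^2}}{(\xi-x)\,\omega(\xi)}\,d\xi$$
around $[x_-,x_+]\times[-\gamma/2,\gamma/2]$ equals $v(x)-\sum\nu_jv(x_j)$, with real $\nu_j$ independent of $v$.

For $\xi=\xi_1+i\xi_2$ we have
$$|\omega(\xi)|^2=\sin^2\big(\pi(\xi_1^2-\xi_2^2)/\gamma^2\big)+\sinh^2\big(2\pi\xi_1\xi_2/\gamma^2\big).$$
On the horizontal sides, $|\omega|\ge\frac14e^{\pi(x-D)/\gamma}$, and the Gaussian factor has modulus at most $e^{\pi x/\gamma-x/2}$. On the vertical sides, $|\omega|\ge\cos(\pi/4)$, and the Gaussian factor has modulus at most $e^{-x/2}$. The contour has bounded length, and $|\xi-x|\ge\gamma/2$ on it. The estimate follows. $\square$

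**4.2. Construction of the subspace.** Multiplying $S_b$ by a positive constant does not change the loss, so we assume $\|S_b\|=1$. Write $S_b=HH^T$ with $H\in\mathbb R^{N\times r}$. In the rest of this section, (2.1) is used with
$$S=S_w+S_b.$$
Then $\|S\|\le2$, and $0\preceq M(z)\preceq I$ for $z>0$.

The eigenvalues $m_k(z)=\lambda_k(M(z))$ are nonincreasing in $z$. We have $m_1(a)\ge1/(2+a)$, and $M(z)\succeq(1+\frac a{4+a})M(a)$ for $0<z\le a/2$. Hence
$$m_1(z)\ge m_1(a)+2r\delta\quad\text{for }0<z\le a/2,\qquad\text{where }\ \delta=\frac a{2r(2+a)(4+a)}.\tag{4.1}$$
Put $X(z)=\sqrt z\,R(z)H$. Since $X^TX=-zM'(z)\preceq M(z)$,
$$\|X(z)\|\le1,\qquad\int_0^\infty\|X(z)\|^2\,\frac{dz}z\le r.\tag{4.2}$$

Let $z>0$, and let $\zeta=ze^\xi$ with $|\operatorname{Re}\xi|\le D+1$ and $|\operatorname{Im}\xi|\le\gamma/2$. Because $\gamma/2<\pi$, we have $C^{-1}\le|w+\zeta|/(w+z)\le C$ for all $w\ge0$. Let $z_*>0$ satisfy $|\ln(z_*/z)|\le D+1$. Then there is $C_1=C_1(\gamma)$ such that, for all $y\in\mathbb C^r$,
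$$\|X(z)\|\le C_1\|X(z_*)\|,\tag{4.3}$$
$$\|(M(\zeta)-M(z))y\|\le C_1\|X(z)\|\,\|X(z)y\|,\tag{4.4}$$
$$\|(R(\zeta)-R(z_*))Hy\|_{S+z}\le C_1\|X(z)y\|.\tag{4.5}$$
Indeed, (4.3) is immediate after diagonalizing $S$. The other two estimates follow from the identities
$$M(\zeta)-M(z)=X(z)^T\big[z^{-1}(z-\zeta)(S+z)R(\zeta)\big]X(z),$$
$$(S+z)^{1/2}(R(\zeta)-R(z_*))H=\big[z^{-1/2}(z_*-\zeta)(S+z)^{3/2}R(\zeta)R(z_*)\big]X(z),$$
in which the matrices in brackets have bounded norm.

Fix $\kappa>0$, depending only on $a,c,\gamma$, such that
$$C_1\kappa^2\le\delta/2,\qquad rC_1^2\kappa^2\le\delta.\tag{4.6}$$
For small $\eta>0$, let $L=\ln(1/\eta)$ and $\mathcal I=[\eta e^D,lb]$. Call $z\in\mathcal I$ *regular* if $z\le a/2$ and $\|X(z)\|\le\kappa$, and *irregular* otherwise. The *nodes* are those numbers $\zeta_j=\eta e^{x_j}$ that do not exceed $lbe^D$.

---

**Algorithm 1** A common subspace for all $\mu\in[a,b]$

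Given $S$, $H$ and $\eta$, return the span $\mathcal Q$ of the following vectors.

1. Any $l$ orthonormal vectors in the null space of $S_w$.
2. The columns of $R(\eta e^k)H$, for all integers $k\ge0$ with $\eta e^k\le lb$.
3. For each node $\zeta_j$, the vectors $R(\zeta_j)Hy$ with $y\perp u_j$, where $u_j$ is a fixed unit eigenvector of $M(\zeta_j)$ for its largest eigenvalue.
4. The vector $R(\zeta_j)Hu_j$, for each node such that $|\ln(\zeta_j/z)|\le D$ for some irregular $z$.

---

**LEMMA 4.2.** *The subspace of Algorithm 1 satisfies $\dim\mathcal Q\le qL^2/\gamma^2+CL$.*

*Proof.* Steps 1 and 2 contribute at most $CL$ dimensions, and Step 3 at most $q(L+C)^2/\gamma^2$.

Each interval $J_k=[\eta e^k,\eta e^{k+1})$ contains at most $CL$ nodes. Suppose that $J_k$ contains a node used in Step 4, and let $z$ be a corresponding irregular point. If $z\in(a/2,lb]$, there are at most $C$ possibilities for $k$. Otherwise $\|X(z)\|>\kappa$, and (4.3) gives $\|X\|\ge\kappa/C_1$ throughout $J_k$. By (4.2), this happens for at most $rC_1^2/\kappa^2$ values of $k$. So Step 4 contributes at most $CL$ dimensions. $\square$

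**4.3. Error analysis.** Write $E(z)=M(z)-M_{\mathcal Q}(z)\succeq0$.

**LEMMA 4.3.** *There is a constant $C_2$ with the following property. If $z\in\mathcal I$ and $y$ is a real unit eigenvector of $M(z)$ with eigenvalue $m$, then*
$$r\,y^TE(z)y\le C_2\eta\|R(z)Hy\|^2\qquad\text{or}\qquad m-r\,y^TE(z)y\ge m_1(a).\tag{4.7}$$

*Proof.* Let $x=\ln(z/\eta)\ge D$, $z_*=\eta e^{\lfloor x\rfloor}$ and $X=X(z)$. Write $\zeta=\eta e^\xi$ for $\xi\in\Omega_x$. Suppose that there is an analytic vector function $y(\zeta)$, real for real $\zeta$, such that
$$y(z)=y,\qquad\|Xy(\zeta)\|\le C\|Xy\|,\qquad R(\zeta_j)Hy(\zeta_j)\in\mathcal Q\ \text{ whenever }|x_j-x|\le D.\tag{4.8}$$
Put $v(\xi)=(R(\zeta)-R(z_*))Hy(\zeta)$. By Step 2 and (4.8), the vectors $v(x_j)$ and $R(z)Hy-v(x)$ lie in $\mathcal Q$. Lemma 2.1(i), Lemma 4.1 and (4.5) then give
$$y^TE(z)y\le Ce^{-x}\|Xy\|^2=C\eta\|R(z)Hy\|^2.$$
So (4.8) implies the first alternative. If $z$ is irregular, the constant function $y(\zeta)=y$ satisfies (4.8), by Steps 3 and 4.

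Now let $z$ be regular. The eigenvalues of $M(z)$ cut $[m_1(a),m_1(z)]$ into at most $r$ intervals. Let $\lambda$ be the midpoint of the longest one. By (4.1), $m_1(a)+\delta\le\lambda\le m_1(z)-\delta$, and $\lambda$ has distance at least $\delta$ from the spectrum of $M(z)$.

If $m>\lambda$, use (4.5) with $\zeta=z$. Together with Step 2 and (4.6), it gives $r\,y^TE(z)y\le rC_1^2\kappa^2\le\delta$. The second alternative follows.

If $m<\lambda$, let $\Gamma$ be the circle with diameter $[-1,\lambda]$. Its distance from the spectrum of $M(z)$ is at least $\delta$. By (4.4) and (4.6), $\|M(\zeta)-M(z)\|\le\delta/2$, so $\|(w-M(\zeta))^{-1}\|\le2/\delta$ for $w\in\Gamma$. The function
$$y(\zeta)=\frac1{2\pi i}\oint_\Gamma(w-M(\zeta))^{-1}y\,dw$$
is therefore analytic, and $y(z)=y$. For real $\zeta$, it is the orthogonal projection of $y$ onto the eigenvectors of $M(\zeta)$ with eigenvalues below $\lambda$. Since $m_1(\zeta_j)\ge m_1(z)-\delta/2>\lambda$, we have $y(\zeta_j)\perp u_j$. Step 3 thus gives the last condition in (4.8). Finally, by the resolvent identity,
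$$y(\zeta)-y=\frac1{2\pi i}\oint_\Gamma(w-M(\zeta))^{-1}\,\frac{(M(\zeta)-M(z))y}{w-m}\,dw.$$
By (4.4), this vector has norm at most $C\|Xy\|$. Since $\|X\|\le1$, the middle condition in (4.8) holds as well. $\square$

**THEOREM 4.4.** *Let $2\le l\le c-1$, $0<a<b$ and $0<\gamma<2\pi$. There are $\eta_0>0$ and $C$, depending only on $a,b,c,l,\gamma$, such that for every admissible $A$ and $0<\eta<\eta_0$, the subspace of Algorithm 1 satisfies*
$$\dim\mathcal Q\le\frac{c-2}{\gamma^2}\ln^2\frac1\eta+C\ln\frac1\eta,\qquad\operatorname{loss}(\mathcal Q)\le C\eta\ln\frac1\eta.$$

*Proof.* The dimension bound is Lemma 4.2. Fix $\mu\in[a,b]$ and let $s=1/F_\mu^*$. From $\|S_b\|=1$ and $\|S_w\|\le1$ we get $a\le s\le l(1+b)$. By Lemma 2.2 and (2.2),
$$\sum_{i=1}^l\theta_i(s)=l\mu,\qquad a\le\theta_1(s)\le lb.$$
Put $\rho=1/(1+s)$. Since $sS_b-S_w=\rho^{-1}HH^T-S$, Lemma 2.1(ii) gives $m_1(a)\ge\rho$. We may assume $\eta<\rho/2$. Define $s'$ by $1/(1+s')=\rho-\eta$, so that $s<s'\le(1+C\eta)s$.

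By Rellich's theorem [5, Chapter II, §6], a real analytic family of symmetric matrices has analytic eigenvalue branches with analytic orthonormal eigenvectors. So, apart from finitely many $z\in\mathcal I$, which we ignore, the $m_k$ are differentiable and there are corresponding orthonormal eigenvectors $y_k$ with
$$-m_k'(z)=\|R(z)Hy_k\|^2.$$
The Cauchy-Schwarz inequality gives $E\preceq r\sum_k(y_k^TEy_k)\,y_ky_k^T$. Hence
$$M_{\mathcal Q}(z)\succeq\sum_{k=1}^r\big(m_k(z)-r\,y_k^TE(z)y_k\big)\,y_ky_k^T.\tag{4.9}$$

Let $\mathcal E$ be the set of $z\in\mathcal I$ for which some $k$ satisfies both $m_k(z)>\rho$ and $m_k(z)-\rho+\eta\le-C_2\eta\,m_k'(z)$. Each $m_k$ is nonincreasing and at most $1$, so the Lebesgue measure of $\mathcal E$ satisfies
$$|\mathcal E|\le C_2\eta\sum_{k=1}^r\int_{\mathcal I\cap\{m_k>\rho\}}\frac{-m_k'(z)}{m_k(z)-\rho+\eta}\,dz\le rC_2\eta L.\tag{4.10}$$

Let $i\le l$, and let $z\in\mathcal I\setminus\mathcal E$ satisfy $z<\theta_i(s)$. By Lemma 2.1(ii), $m_k(z)>\rho$ for $k\le i$. For these $k$, either alternative in (4.7) gives
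$$m_k(z)-r\,y_k^TE(z)y_k>\rho-\eta.$$
By (4.9), $\lambda_i(M_{\mathcal Q}(z))>\rho-\eta$, and Lemma 2.1(ii) yields $\theta_i(s',\mathcal Q)>z$.

Thus all but finitely many $z$ with $\max\{\theta_i(s',\mathcal Q),\eta e^D\}<z<\theta_i(s)$ belong to $\mathcal E$. Step 1 ensures that $\theta_i(s',\mathcal Q)\ge0$. With (4.10) we obtain
$$\theta_i(s',\mathcal Q)\ge\theta_i(s)-C\eta L,\qquad i=1,\dots,l.$$
Summing over $i$ shows that some $G$ with orthonormal columns in $\mathcal Q$ satisfies
$$s'\operatorname{tr}(G^TS_bG)\ge\operatorname{tr}(G^TS_wG)+l\mu-C\eta L.$$
The denominator in (1.1) is at least $la$. Therefore $F_\mu(G)\ge(1-C\eta L)/s'\ge(1-C\eta L)F_\mu^*$, with a larger $C$ in the last expression. $\square$

**COROLLARY 4.5.** *For fixed $2\le l\le c-1$ and $0<a<b$, as $\varepsilon\to0$,*
$$\frac{c-2}{4\pi^2}\ln^2\frac1\varepsilon-C\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon\;\le\;d(\varepsilon)\;\le\;\Big(\frac{c-2}{4\pi^2}+o(1)\Big)\ln^2\frac1\varepsilon.$$

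*Proof.* For the lower bound, apply Theorem 3.4 with the largest $K$ such that $K^{-6}e^{-2\pi\sqrt K}\ge\varepsilon$. This $K$ satisfies $2\pi\sqrt K=\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$.

For the upper bound, apply Theorem 4.4 with $\eta=\varepsilon/\ln^2(1/\varepsilon)$. This gives $\limsup d(\varepsilon)/\ln^2(1/\varepsilon)\le(c-2)/\gamma^2$ for every $\gamma<2\pi$. $\square$

## 5. Conclusions.

For admissible data and $2\le l\le c-1$, we have determined to leading order the worst-case dimension of a subspace that preserves the optimal RGFST value on a fixed interval of regularization parameters. The working dimension $n$ of [14] can be replaced by $(c-2+o(1))\ln^2(1/\varepsilon)/(4\pi^2)$, and the constant cannot be lowered. On the data (3.6), at the accuracy of Theorem 3.4, the trace ratio model needs $n-O(\sqrt n\ln n)$ dimensions, while by Proposition 2.4 the ratio trace model needs only $O(\sqrt n)$.

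These are worst-case statements about the objective value, and they do not address classification accuracy on typical data. The second-order term of $d(\varepsilon)$ remains open.
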